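# Sharp Generalization Bounds for Augmented Physics-Informed Neural Networks: The cost of a trainable soft domain decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove new generalization bounds for the augmented physics-informed neural network (APINN), which combines $m$ sub-nets through a gate network. The bound of Hu, Jagtap, Karniadakis and Kawaguchi for a trainable gate decays like $n^{-1/4}$ in the number $n$ of training points, grows at least linearly in $m$, and covers linear second-order equations. We show that the square roots of the test and training losses differ by $\tilde O(\mathcal C/\sqrt n)$ for an explicit norm-based complexity $\mathcal C$. A model with small training loss therefore has test loss $\tilde O(\mathcal C^2/n)$. The result covers nonlinear equations of any order and needs no truncation. The complexity counts the shared layers once and weights each sub-net by an $L^2$ norm of its gate. In particular, it stays bounded as $m\to\infty$ when the weights of each sub-net and each gate output are bounded. Two lower bounds show that the estimate is sharp up to logarithmic factors. The first starts from an arbitrary pretrained gate and shows that the costs of differentiating, decomposing and fine-tuning multiply.

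## 1 Introduction

Physics-informed neural networks (PINNs) [3] solve a partial differential equation (PDE) by minimizing its residual at sampled points. Extended PINNs (XPINNs) [4] assign a separate network to each subdomain. The APINN of Hu et al. [1] replaces this hard partition by a gate network, which is pretrained on a chosen decomposition and then fine-tuned, and it lets the sub-nets share their first layers. The theory in [1] leaves the statistical price of this design open. Its rate drops from $n^{-1/2}$ to $n^{-1/4}$ when the gate is trained. Every sub-net is then charged in full, however little it is used, and the shared layers are charged $m$ times.

In this paper, we remove these losses. We prove one bound for fixed gates and one for trainable softmax gates, and both interpolate between the rates $n^{-1/2}$ and $n^{-1}$. Up to logarithms and factors depending on depth and dimension, our error term for a trainable gate is at most the square of the one in [1]. When the training loss is small, it is at most the fourth power. We then give matching lower bounds for Poisson problems with uniform sampling.

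The main difficulty is that a trained gate decides, after seeing the data, which sub-nets matter and where. We therefore approximate the numerator and the denominator of the softmax average, together with their derivatives, by sampling sub-nets. Sampling $\epsilon^{-2}$ sub-nets and describing each with $\epsilon^{-2}$ symbols would give the rate $n^{-1/4}$ again. Instead, we describe many sampled sub-nets coarsely and only a few accurately.

## 2 Related Work

The closest results are Theorems 5.1 and 5.2 of [1], recalled in Section 4.2. They build on the PINN bound of [2], which extends the spectrally normalized bound of [5] to second derivatives. Fast rates for elliptic problems are known for networks of controlled size [6, 7]. For nonlinear equations, [8] treats the Navier–Stokes system. The bounds of [9] cover general operators in variational form, with a constant that diverges in the limit of pointwise residuals. These papers do not analyze a trained gate.

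For mixtures of experts without derivatives, the bound of [10] sums the complexities of the experts. A factor $\sqrt m$ is known for hard partitions [11] and, more generally, follows from vector contraction [12]. The bounds of [13] are logarithmic in $m$. They concern a predictor that draws one expert at random, require $G_j(x)\le e^\epsilon G_j(x')$ for all $x,x'$, and multiply the training loss by $e^{2\epsilon}$. Recently, [14] obtained a $1/n$ rate proportional to the total parameter count, and hence linear in $m$.

Our proof uses several known ideas. Derivatives are propagated by Taylor arithmetic [15]. The layerwise approximation follows [5], with the mistake-bound covering method of [16]; see [17] for related matrix covers. The sampling step combines Maurey's method [18], multilevel Monte Carlo [19], and the random descriptions and medians of [20, 21]. The functional $\Gamma$ below is a weighted form of the Sibson capacity of order two, and Lemma A.3 is the corresponding capacity–radius duality [22]. The passage from covers to fast rates is in the spirit of [23]. We prove the versions that we need.

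## 3 Problem Definition and Background

### 3.1 Problem Definition

Let $\Omega\subset\mathbb R^d$ be bounded, and consider $\mathcal Lu=f$ in $\Omega$ with $u=g$ on $\partial\Omega$. We treat the two parts of the PINN loss together. For the residual loss, put $\mathcal X=\overline\Omega$ and $r_\theta=\mathcal Lu_\theta-f$. For the boundary loss, put $\mathcal X=\partial\Omega$ and $r_\theta=u_\theta-g$. The sample $S$ consists of $n\ge2$ independent points from a distribution $P$ on $\mathcal X$. The training and test losses are
$$R_S(\theta)=\frac1n\sum_{i=1}^n r_\theta(x_i)^2,\qquad R_D(\theta)=\mathbb E_P\,r_\theta(x)^2 .$$

**Assumption 3.1.** Let $k\ge0$, let $\Xi$ be a finite set of vectors of norm at most one, and put $\mathcal Ju=(\partial_\xi^iu)_{0\le i\le k,\,\xi\in\Xi}$. We assume that $r_\theta(x)=\Psi(x,\mathcal Ju_\theta(x))$, where $\Psi$ is measurable and $\Psi(\cdot,0)$ is bounded. On arrays with entries in $[-V,V]$, each $\Psi(x,\cdot)$ is $\kappa(V)$-Lipschitz for the maximum norm, with $\kappa\ge1$ nondecreasing.

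Mixed derivatives are linear combinations of directional ones. The assumption therefore covers every linear operator with bounded coefficients and data, with constant $\kappa$. It also covers the nonlinear Burgers and Klein–Gordon equations from the experiments of [1]. The boundary loss is the case $k=0$.

### 3.2 Parameterization of APINN

A *network* is a composition of at most $L$ layers $y\mapsto\sigma(W_ly)$. Each unit may have its own fixed activation.

**Assumption 3.2.** There is $a\ge1$ such that every activation is $C^{k+1}$, vanishes at zero, and satisfies $\|\sigma^{(i+1)}\|_\infty\le a^i$ for $0\le i\le k$.

This includes $\tanh$, $\sin$ and the identity. Given a shared network $h$ and scalar sub-nets $E_j$, the APINN is
$$u_\theta(x)=\sum_{j=1}^mG_j(x)\,E_j(h(x)).$$
A *fixed* gate is any nonnegative $C^k$ partition of unity chosen before $S$. A *trainable* gate is a network with softmax output:
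$$G_j(x)=\frac{\pi_je^{z_j(x)}}{\sum_i\pi_ie^{z_i(x)}},\qquad z_j(x)=v_j^\top\phi(x).$$
Here $\phi$ is a network, and the positive probability vector $\pi$ represents arbitrary output biases.

## 4 Theoretical Analysis

### 4.1 Preliminaries

As in [1], weights are measured from reference weights of the same architecture, fixed before sampling. We fix references for $h$ and $\phi$, and a finite list $\mathcal A$ of references for the pairs $(E_j,v_j)$. Each $j$ may use any member of the list. A common reference, such as zero, gives $|\mathcal A|=1$. Separate initializations give $|\mathcal A|=m$.

Let $\|W\|_2$ be the spectral norm and $\|W\|_{2,1}$ the sum of the Euclidean norms of the rows. For a network $F$ with reference matrices $A_l$, put
$$M(l)=\max(1,\|W_l\|_2),\quad N(l)=\frac{\|W_l-A_l\|_{2,1}}{M(l)},\quad M_F=\prod_lM(l),\quad N_F=\Big(\sum_lN(l)^{2/3}\Big)^{3/2}.$$
Write $M_j,N_j$ for $M_{E_j},N_{E_j}$, and let $M_G=M_\phi\max(1,\max_j\|v_j\|)$. With suprema over $\mathcal X$, put
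$$X=1+\sup\|x\|,\qquad H=1+\sup\|h\|\le XM_h,\qquad\Phi=1+\sup\|\phi\|\le XM_\phi .$$
If $v_j^0$ is the reference for $v_j$, the movements of the gate rows and of the two shared networks are measured by
$$D_j=\Phi\|v_j-v_j^0\|,\qquad T_h=1+XM_hN_h,\qquad T_\phi=1+XM_GN_\phi .$$
The equation enters through
$$V=1+\sup\|\mathcal Ju_\theta\|_\infty,\qquad K=\kappa(2V),\qquad B=\max(1,\sup|r_\theta|).$$

**Definition 4.1.** For a family $\psi=(\psi_j)$ of nonnegative functions and a set $Z\subset\mathcal X$, let
$$\Gamma(\psi;Z)=\sup_\mu\sum_j\|\psi_j\|_{L^2(\mu)},$$
where $\mu$ ranges over probability measures on $Z$. Let $\Gamma_n(\psi)=\mathbb E_{S'}\Gamma(\psi;S\cup S')$, where $S'$ is an independent copy of $S$.

Clearly $\Gamma_n(\psi)\le\Gamma(\psi;\mathcal X)\le\sum_j\|\psi_j\|_\infty$.

Each theorem below specifies functions $b_j$, and we put $U=\sup_x\sum_jb_j(x)$. Logarithmic factors are expressed through $Q$, the largest of the layer widths of $h,\phi,E_j$ and the numbers
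$$3,\ n,\ L,\ |\Xi|,\ |\mathcal A|,\ X,\ V,\ K,\ B,\ U,\ M_h,\ N_h,\ M_j,\ N_j,\ M_G,\ N_\phi,\ D_j .$$
For a fixed gate, the gate quantities in this list are replaced by $m$. Unless stated otherwise, $c$ and the constants in $\lesssim$ depend only on $k$ and $a$.

### 4.2 The Earlier Bounds

Let $R_i(F)$ denote $M_F^{i+1}N_F$, computed as in [1] with the larger quantities $\lceil\|W_l\|_2\rceil$ and $\lceil\|W_l-A_l\|_{2,1}/\|W_l\|_2\rceil$. In comparisons we take these to be positive integers. For truncated networks and $k\in\{0,2\}$, Theorems 5.1 and 5.2 of [1] bound $R_D-R_S$ by a confidence term plus, respectively,
$$\tilde O\Big(n^{-1/2}\sum_{i\le k}\sum_j\|\nabla^iG_j\|_\infty R_{k-i}(E_j\circ h)\Big)\qquad\text{(fixed gate)},\tag{1}$$
$$\tilde O\big(n^{-1/4}\mathcal R\big),\quad\mathcal R=\sum_{i\le k}\Big(R_i(G)+\sum_jR_{k-i}(E_j\circ h)\Big)\qquad\text{(trainable gate)}.\tag{2}$$

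### 4.3 APINN with a Fixed Gate

Write $|\nabla^iG_j|=\max_{\xi\in\Xi}|\partial^i_\xi G_j|$.

**Theorem 4.1.** Suppose that Assumptions 3.1 and 3.2 hold and that the gate is fixed. Put
$$\Lambda_j=LM_hM_j,\qquad b_j=M_j\sum_{i=0}^k\Lambda_j^{k-i}|\nabla^iG_j|,\qquad\mathcal C=H\,\Gamma_n\big((1+N_j)b_j\big)+UT_h .$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $\theta$ satisfy
$$\Big|\sqrt{R_D(\theta)}-\sqrt{R_S(\theta)}\Big|\le\mathcal E:=c\,\frac{K\mathcal C\log^3Q+B\sqrt{\log(Q/\delta)}}{\sqrt n}.\tag{3}$$
In particular, $R_D\le R_S+2\mathcal E\sqrt{R_S}+\mathcal E^2$.

*Intuition:* The function $b_j(x)$ measures how strongly sub-net $j$ affects the derivatives of the model at $x$. The functional $\Gamma_n$ reflects that the sub-nets compete for one set of points. The term $UT_h$ pays once for training the shared layers.

### 4.4 Interpreting Theorem 4.1

Bounding $\Gamma_n$ and $U$ by sums of maximum norms, and using $N_h+N_j\le N_{E_j\circ h}$, gives
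$$\mathcal C\le3XL^k\sum_{i\le k}\sum_j\|\nabla^iG_j\|_\infty R_{k-i}(E_j\circ h).$$
Thus (3) recovers (1) for bounded residuals.

The gain can be large. Since $\|G_j\|_{L^2(\mu)}^2\le\|G_j\|_\infty\int G_j\,d\mu$, the Cauchy–Schwarz inequality gives, for constants $c_j\ge0$,
$$\Gamma\big((c_jG_j);\mathcal X\big)^2\le\sum_jc_j^2\|G_j\|_\infty .\tag{4}$$
For an XPINN-like partition, complexities therefore combine as $(\sum_jc_j^2)^{1/2}$ instead of $\sum_jc_j$. For a constant gate, they combine as the average $\sum_jG_jc_j$.

### 4.5 APINN with a Trainable Gate

The next theorem is our main result.

**Theorem 4.2.** Suppose that Assumptions 3.1 and 3.2 hold and that the gate is trainable. Put $\Lambda_j=L\max(M_hM_j,M_G)$, $b_j=M_j\Lambda_j^kG_j$, and
$$\mathcal C=H\,\Gamma_n\big((1+N_j+D_j)(b_j+UG_j)\big)+U(T_h+HT_\phi).$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$, inequality (3) holds simultaneously for all $m$ and all $\theta$.

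*Intuition:* The bound is evaluated at the trained gate and has the same rate as for a fixed gate. Moving row $j$ of the gate is charged like moving sub-net $j$. The hidden layers of the gate are charged once, and its output biases need no norm bound.

### 4.6 Interpreting Theorem 4.2

We first compare with (2). The definitions give
$$M_hb_j\le L^k\mathcal RG_j,\quad M_hU\le L^k\mathcal R,\quad\sum_j(1+N_j+D_j)\le2X\mathcal R,\quad T_h,T_\phi\le2X\mathcal R .$$
Together with $H\le XM_h$, these imply
$$\frac{\mathcal C}{\sqrt n}\le8X^2L^k\Big(\frac{\mathcal R}{n^{1/4}}\Big)^2 .$$
For bounded residuals, the complexity term in (2) is thus replaced by at most its square. When $R_S\lesssim\mathcal E^2$, it is replaced by at most its fourth power.

This comparison ignores the gain in $m$. Define the *effective number of subdomains* by $m_*=\Gamma((G_j);\mathcal X)^2$. If $M_j\le M$, $\Lambda_j\le\Lambda$ and $N_j+D_j\le N$ for all $j$, then
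$$\mathcal C\le M\Lambda^k\big(2H(1+N)\sqrt{m_*}+T_h+HT_\phi\big).\tag{5}$$
Moreover, with $\beta=\max_j\sup|z_j|$,
$$1\le m_*\le\sum_j\|G_j\|_\infty\le\min\big\{m,\ e^{2\beta},\ e^2(1+2XM_G)^d\big\}.$$
The second inequality is (4). The bound $e^{2\beta}$ follows from $G_j\le e^{2\beta}\pi_j$. For the last bound, each $z_j$ is $M_G$-Lipschitz, so
$$G_j(x)\le e^2G_j(x')\quad\text{whenever }\|x-x'\|\le1/M_G,\tag{6}$$
and $\mathcal X$ is covered by at most $(1+2XM_G)^d$ balls of that radius.

Hence, with a common reference and bounded norms, our bound is uniform in $m$. By contrast, (2) is at least $m/n^{1/4}$.

## 5 Lower Bounds

### 5.1 The Parametric Poisson Equation

Bound (5) contains the product of a derivative scale, the movement of the gate, and $\sqrt{m_*}$. We show that this product is necessary, whatever the pretrained decomposition. Consider $-\Delta_xu(x,y)=f(x)$, where $x\in(-1,1)^d$ and the parameter $y$ ranges over a cube. Sampling is uniform. Constants in this subsection and its proof may depend on $d$, $L$ and $a$.

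**Proposition 5.1.** There is a constant $c_1$ with the following property. Let $G$ be any softmax gate network on $[-1,1]^d$ with $m$ outputs and effective number $m_*$. Put $\Theta=(2mM_G)^{c_1}$, and let $D\ge\Theta$, $n\ge\Theta^2D^2$ and $\omega\ge n$.

Then there exist a parameter cube, a bounded $f$, and a reference APINN whose gate splits each $G_j$ into two equal halves, such that the following holds with probability at least $1/2$. Some APINN that differs from the reference only in its gate rows satisfies
$$\sqrt{R_D}-\sqrt{R_S}\ \gtrsim\ \frac{\omega^2D\sqrt{m_*}}{\sqrt n}\ \gtrsim\ \frac{K\mathcal C+B}{\sqrt n}.$$
For this APINN, $\Lambda_j=L\omega$ and $D_j\le2D$, and $Q$ is polynomial in $\omega$ and the width of $G$.

### 5.2 The Laplace Equation

The rate $1/n$ at small training loss is also optimal. Consider $-u''=0$ on $(-1,1)$ with uniform sampling.

**Proposition 5.2.** Let $n$ exceed an absolute constant, let $3\le m\le n$, and put $\omega=n^4$. There is a softmax gate with $m$ outputs such that, with probability at least $1/7$, some APINN with this gate satisfies
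$$R_S\lesssim\frac{\omega^4}{n^2},\qquad R_D\gtrsim\frac{\omega^4m}{n}\gtrsim\frac{(K\mathcal C+B)^2}{n},\qquad\log Q\lesssim\log n .$$
This holds for the complexity $\mathcal C$ of either theorem.

## 6 Summary

We have strengthened both generalization theorems for APINN:

- Fixed and trainable gates have the same rates, $n^{-1/2}$ in general and $n^{-1}$ at small training loss.
- The sum over sub-nets is replaced by a functional of the trained gate, and shared layers are counted once.
- The bounds cover nonlinear equations of any order and are attained up to logarithmic factors.

The lower bounds concern guarantees that hold for all parameter values, as those of [1] do. A particular optimizer may do better. We do not claim optimal dependence on the depth, on $T_h$ or on $T_\phi$, and we have not optimized constants or logarithms.

## Appendix A: Proof

### A.1 Preliminary

A *jet* is a polynomial $Y=\sum_{i=0}^kY_is^i$ with vector coefficients. Jets are multiplied coordinatewise modulo $s^{k+1}$. For $0<\rho\le1$, put
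$$Y_+=Y-Y_0,\qquad\|Y\|_\rho=\sum_i\rho^i\|Y_i\|.$$
This norm is submultiplicative, and $\rho^{-k}\|Y\|_\rho$ is nonincreasing in $\rho$.

At a *probe* $(x,\xi)$, a function $F$ has the jet $[F]=\sum_i\partial_\xi^iF(x)s^i/i!$. Define $\sigma(Y)=\sum_{i\le k}\sigma^{(i)}(Y_0)Y_+^i/i!$. By Taylor's formula, $[\sigma\circ F]=\sigma([F])$. Thus networks act on jets, and $[F]=F(x+s\xi)$.

The derivative of $Y\mapsto\sigma(Y)$ in the direction $\Delta$ is $\sum_{i\le k}\sigma^{(i+1)}(Y_0)Y_+^i\Delta/i!$, because $Y_+^k\Delta_+=0$. On the convex set $\{\|Y_+\|_\rho\le1/(aL)\}$, we therefore have
$$\|\sigma(Y)-\sigma(Y')\|_\rho\le e^{1/L}\|Y-Y'\|_\rho.\tag{7}$$
Taking $Y'=0$ and $Y'=Y_0$ shows that $\sigma$ increases both $\|Y\|_\rho$ and $\|Y_+\|_\rho$ by a factor of at most $e^{1/L}$ on this set.

**Lemma A.1.** Let $\|W-A\|_{2,1}=b$, let $\alpha>0$, and let $\mathcal Y$ be a finite set of nonzero vectors. An *update* adds $\pm\eta y^\top/\|y\|$ to one row, where $y\in\mathcal Y$ and $\eta\in[\alpha^2/(4b),\alpha]$ is a power of two. At most $4b^2/\alpha^2$ updates turn $A$ into a matrix $\hat W$ with $\|(\hat W-W)y\|\le\alpha\|y\|$ on $\mathcal Y$.

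*Proof.* Normalize the vectors in $\mathcal Y$. Let row $r$ of $W-A$ have norm $b_r>0$, and let $\eta_r$ be the largest power of two not exceeding $\alpha\sqrt{b_r/b}$. While the remaining error $w$ of that row has $|\langle w,y\rangle|>\eta_r$ for some $y$, subtract $\eta_r\operatorname{sign}\langle w,y\rangle\,y$ from $w$.

Each step decreases $\|w\|^2$ by at least $\eta_r^2$, so there are at most $b_r^2/\eta_r^2\le4bb_r/\alpha^2$ steps. Summing over rows gives the count, and $\sum_r\eta_r^2\le\alpha^2$ gives the accuracy. If a step occurs, then $b_r>\eta_r$. Hence $\eta_r^2>\alpha^2b_r/(4b)>\alpha^2\eta_r/(4b)$, which gives the range of $\eta_r$. ∎

Call a jet $Y$ *$(F,\rho)$-small* if $\|Y_+\|_\rho\le1/(8aLM_F)$.

**Lemma A.2.** Let $F$ be a network.

(a) For $(F,\rho)$-small jets, $\|F(Y)-F(Y')\|_\rho\le eM_F\|Y-Y'\|_\rho$.

(b) Given finitely many jets and $0<\epsilon\le1$, at most $16N_F^2/\epsilon^2$ updates turn the reference into a network $\hat F$ with the following property. For every $\rho$, each given jet that is $(F,\rho)$-small satisfies
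$$\|\hat F(Y)-F(Y)\|_\rho\le8\epsilon M_F\|Y\|_\rho,\qquad\|\hat F(Y)_+\|_\rho\le8M_F\|Y_+\|_\rho .$$
The updates in each layer use only coefficients of the jets produced by the preceding layers of $\hat F$.

*Proof.* For (a), induction shows that every pre-activation has nonconstant part of norm at most $eM_F\|Y_+\|_\rho\le1/(aL)$, and likewise for $Y'$. Apply (7) in each layer.

For (b), we may assume $N_F>0$. Put
$$\epsilon_l=\frac\epsilon2\Big(\frac{N(l)^{2/3}}{N_F^{2/3}}+\frac1L\Big),$$
so that $\sum_l\epsilon_l\le\epsilon$. In layer $l$, apply Lemma A.1 with $\alpha=\epsilon_lM(l)$ to the nonzero coefficients of the jets $\hat Y^{l-1}$ already constructed. The number of updates is at most $\sum_l4N(l)^2/\epsilon_l^2\le16N_F^2/\epsilon^2$. The construction does not involve $\rho$.

The matrix $\hat W_l$ stretches each of these coefficients by at most $e^{\epsilon_l}M(l)$. Put $\Pi_l=\prod_{i\le l}M(i)$ and $s_l=\sum_{i\le l}\epsilon_i$. By induction,
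$$\|\hat Y^l\|_\rho\le e^{l/L+s_l}\Pi_l\|Y\|_\rho,\qquad\|\hat Y^l_+\|_\rho\le e^{l/L+s_l}\Pi_l\|Y_+\|_\rho .$$
Here (7) applies at every step because $e^2<8$. The error $\delta_l$ after layer $l$ satisfies
$$\delta_l\le e^{1/L}M(l)\big(\delta_{l-1}+\epsilon_l\|\hat Y^{l-1}\|_\rho\big).$$
Hence $\delta_l\le e^{1+l/L}s_l\Pi_l\|Y\|_\rho$. ∎

**Lemma A.3.** Let $\psi_j>0$ on a finite set $Z$, let $\mu$ attain $\Gamma=\Gamma(\psi;Z)$, and put $p_j=\|\psi_j\|_{L^2(\mu)}/\Gamma$. Then $\sum_j\psi_j(x)^2/p_j\le\Gamma^2$ for all $x\in Z$.

*Proof.* The derivative of the objective at $\mu$ in the direction $\delta_x-\mu$ is nonpositive. This says that $\sum_j\psi_j(x)^2/\|\psi_j\|_{L^2(\mu)}\le\Gamma$. ∎

**Lemma A.4.** Let $\mathcal I$ be finite, let $p$ be a probability vector, and let $t\ge1$. Suppose that $Y_j,Y_j^\ell\in\mathbb R^{\mathcal I}$ satisfy $Y_j^0=0$ and
$$\sum_jp_j|Y_j^\ell(\iota)-Y_j(\iota)|^2\le4^{-\ell}v(\iota)^2\qquad(0\le\ell\le t,\ \iota\in\mathcal I).$$
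A *sketch* is a vector of the form
$$\sum_{\ell=1}^t4^{\ell-t}\sum_{i=1}^{4^{t-\ell}}\big(Y^\ell_{j(\ell,i)}-Y^{\ell-1}_{j(\ell,i)}\big).$$
There are at most $8\log|\mathcal I|+2$ sketches whose coordinatewise median is within $7\sqrt t\,2^{-t}v(\iota)$ of $\sum_jp_jY_j(\iota)$ for every $\iota$.

*Proof.* Draw the indices independently from $p$, and fix $\iota$. The mean of the sketch is $\sum_jp_jY_j^t$, so its bias is at most $2^{-t}v$. An increment at level $\ell$ has second moment at most $9\cdot4^{-\ell}v^2$. The variance of the sketch is therefore at most $9t4^{-t}v^2$.

By Chebyshev's inequality, one sketch misses the stated accuracy with probability at most $1/4$. By Hoeffding's inequality, the median of an odd number $q$ of independent sketches misses it with probability at most $e^{-q/8}$. Take the least odd $q>8\log|\mathcal I|$ and apply a union bound. ∎

Below, $P_S$ and $\|\cdot\|_S$ denote the empirical mean and the empirical $L^2$ norm.

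**Lemma A.5.** Let $A>0$. Suppose that $\mathcal F\subset[-B,B]^{2n}$ has an $\epsilon$-cover in the maximum norm of size at most $e^{A^2/\epsilon^2}$ for every $\epsilon\ge A/\sqrt n$. Group the coordinates into $n$ pairs, and split each pair between $S$ and $S'$ by an independent fair coin. With probability at least $1-\delta$,
$$\sup_{r\in\mathcal F}\big|\|r\|_S-\|r\|_{S'}\big|\lesssim\frac{A\log n+B\sqrt{\log(2/\delta)}}{\sqrt n}.$$

*Proof.* Put $\epsilon_i=2^{-i}B$. Let $I$ be the largest $i\ge0$ with $\epsilon_i\ge(A+B)/\sqrt n$. If there is none, the claim is trivial. Otherwise $I\le\log_2n$.

Put $r_0=0$. For $1\le i\le I$, take a cover element within $\epsilon_i$ of $r$ and move each coordinate toward zero by $\epsilon_i$, stopping at zero. The result $r_i$ satisfies $|r_i|\le|r|$ and $|r_i-r|\le2\epsilon_i$. Hence $v=r_i^2-r_{i-1}^2$ satisfies $|v|\le12\epsilon_i|r|$, and it ranges over at most $e^{2A^2/\epsilon_i^2}$ vectors.

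For fixed $v$, Hoeffding's inequality gives $|P_Sv-P_{S'}v|\le2\sqrt s\,\|v\|/n$ with probability at least $1-2e^{-s}$. Use $s_i=2A^2/\epsilon_i^2+i+\log(2/\delta)$ and a union bound. Since $\|r\|\le\sqrt n(\|r\|_S+\|r\|_{S'})$ and $|r^2-r_I^2|\le4\epsilon_I|r|$, we obtain
$$\big|\|r\|_S^2-\|r\|_{S'}^2\big|\le(\|r\|_S+\|r\|_{S'})\Big(4\epsilon_I+24\sum_{i=1}^I\epsilon_i\sqrt{s_i/n}\Big).$$
Divide by the first factor and sum the series. ∎

Let $\mathcal C_Z$ denote $\mathcal C$ with $\Gamma(\cdot;Z)$ in place of $\Gamma_n$, so that $\mathcal C=\mathbb E_{S'}\mathcal C_{S\cup S'}$. Both theorems reduce to the following property.

**(P)** For every $Z$ with at most $2n$ points, every $\bar Q\ge3$, and every integer $0\le t\le\log_2\bar Q$, there is a set of at most $\exp(ct4^t\log^2\bar Q)$ arrays such that, for each model with $Q\le\bar Q$, one of them approximates $(\mathcal Ju_\theta(x))_{x\in Z}$ entrywise within $c\sqrt{t+1}\,2^{-t}\mathcal C_Z$.

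**Lemma A.6.** Property (P) implies that (3) holds for all models with probability at least $1-\delta$.

*Proof.* Condition on the unordered pairs $\{x_i,x_i'\}$, and let $Z=S\cup S'$. Since $\Gamma(\psi;Z)\le\sum_{x\in Z}\sum_j\psi_j(x)$, we have $1\le\mathcal C_Z\le Q^c$. Group the models by the least powers of two $\bar Q,\bar C,\bar V,\bar B$ that bound $Q,\mathcal C_Z,V,B$.

Within a group, clip the arrays from (P) to $[-\bar V,\bar V]$ and apply $\Psi$. This covers the residuals within $2^{-t}A_0$, where $A_0=c\kappa(\bar V)\bar C\sqrt{\log\bar Q}$. Put $A=c'A_0\log^{3/2}\bar Q$ with $c'$ large. For $\epsilon\ge A/\sqrt n$, take the least $t\ge0$ with $2^{-t}A_0\le\epsilon$. Then $2^t\le\bar Q$, and the cover has size at most $e^{A^2/\epsilon^2}$.

There are $O(\log^3\bar Q)$ groups for each $\bar Q$. Apply Lemma A.5 to each with failure probability $\delta\bar Q^{-c}$. With probability at least $1-\delta/2$, all models satisfy
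$$\big|\|r_\theta\|_S-\|r_\theta\|_{S'}\big|\lesssim\frac{K\mathcal C_Z\log^3Q+B\sqrt{\log(Q/\delta)}}{\sqrt n}.\tag{8}$$

Now fix $S$ and a model that violates (3), and write $r=r_\theta$. If $R_D>0$, then
$$\mathbb E_{S'}\big(\|r\|_{S'}-\sqrt{R_D}\big)^2\le\frac{\operatorname{Var}(P_{S'}r^2)}{R_D}\le\frac{B^2}n .$$
If $R_D=0$, the left side vanishes. By Markov's inequality, with probability at least $1/2$ over $S'$, we have both $|\|r\|_{S'}-\sqrt{R_D}|\le2B/\sqrt n$ and $\mathcal C_Z\le4\mathcal C$. If the constant in (3) is large enough, (8) then fails. Thus (3) fails with probability at most $\delta$. ∎

### A.2 Proof of Theorem 4.1

We verify (P). In this subsection and the next, write $Q$ for $\bar Q$ and $\mathcal C$ for $\mathcal C_Z$. Put
$$\varepsilon=\sqrt{t+1}\,2^{-t},\qquad\lambda_j=1+N_j,\qquad\rho_j=1/(64a\Lambda_j).$$
All estimates hold at every probe in $Z\times\Xi$. It suffices to approximate $[u_\theta]$ in the jet norm $\|\cdot\|_1$.

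**Step 1: exact jets.** The jet $x+s\xi$ is $(h,\rho_j)$-small and has norm at most $X$. Lemma A.2(a) gives
$$\|[h]_+\|_{\rho_j}\le8M_h\rho_j\le1/(8aLM_j).$$
Thus $[h]$ is $(E_j,\rho_j)$-small and $\|[h]\|_{\rho_j}\le H$. The jet $u_j=E_j([h])$ then satisfies $\|u_j\|_{\rho_j}\lesssim HM_j$. For every scalar jet $Y$,
$$\|[G_j]Y\|_1\le\rho_j^{-k}\|[G_j]\|_{\rho_j}\|Y\|_{\rho_j}\lesssim\frac{b_j(x)}{M_j}\|Y\|_{\rho_j}.\tag{9}$$
Consequently,
$$\|[u_\theta]\|_1\lesssim H\sum_jb_j(x)\le\min(\mathcal C,HU),\tag{10}$$
where the bound by $\mathcal C$ uses $\mu=\delta_x$.

Fix a constant $c_0\in(0,1]$. By (10), the zero array suffices if $t=0$ or $\varepsilon\mathcal C>c_0HU$. We may therefore assume
$$t\ge1,\qquad\varepsilon\mathcal C\le c_0HU.\tag{11}$$
In particular, $2^{-t}T_h\le H$.

**Step 2: the shared network and the sub-nets.** Apply Lemma A.2(b) to $h$ with accuracy $2^{-t}T_h/(XM_h)\le1$. This uses at most $16\cdot4^t$ updates. For every $j$, the resulting jets $\hat h$ are $(E_j,\rho_j)$-small and satisfy
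$$\|\hat h-[h]\|_{\rho_j}\le8\cdot2^{-t}T_h,\qquad\|\hat h\|_{\rho_j}\le9H .$$

Put $\tilde u_j=E_j(\hat h)$. For each $\ell\le t$ with $2^\ell>\lambda_j$, apply Lemma A.2(b) to $E_j$ on the jets $\hat h$, with accuracy $2^{-\ell}\lambda_j$. This uses at most $16\cdot4^\ell$ updates and gives jets $\hat u_j^\ell$. In the norm $\|\cdot\|_{\rho_j}$,
$$\|\tilde u_j\|\lesssim HM_j,\qquad\|\tilde u_j-u_j\|\lesssim2^{-t}T_hM_j,\qquad\|\hat u_j^\ell-\tilde u_j\|\lesssim2^{-\ell}\lambda_jHM_j.\tag{12}$$

**Step 3: sampling.** Put $\Gamma=\Gamma((\lambda_jb_j);Z)$ and $\psi_j=\lambda_jb_j+\Gamma/m$. Then $\Gamma(\psi;Z)\le2\Gamma$, and Lemma A.3 gives probabilities $p_j\ge1/(2m)$. Put $w_j=1/p_j$, and obtain $\hat w_j$ by rounding $\log w_j$ to the nearest multiple of $2^{-t}$. Define
$$Y_j=w_j[G_j]\tilde u_j,\qquad Y_j^\ell=\begin{cases}\hat w_j[G_j]\hat u_j^\ell,&2^\ell>\lambda_j,\\0,&2^\ell\le\lambda_j.\end{cases}$$
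In both cases, (9) and (12) give $\|Y_j^\ell-Y_j\|_1\lesssim2^{-\ell}H\psi_j(x)/p_j$. They also give
$$\Big\|\sum_jp_jY_j-[u_\theta]\Big\|_1\lesssim2^{-t}UT_h .$$
Apply Lemma A.4 to all coefficients at all probes. Its hypothesis holds with $v\lesssim H\Gamma$ by Lemma A.3. A median of $O(\log Q)$ sketches therefore approximates $[u_\theta]$ within $c\varepsilon\mathcal C$.

**Step 4: counting.** An update is specified by a layer, a row, a probe, a coefficient index, a sign and a step size. Its vector is recomputed from the preceding layers. Every accuracy used is at least $Q^{-c}$, so the step sizes are powers of two in $[Q^{-c},Q^c]$. Thus an update is one symbol from an alphabet of size $Q^c$ that does not depend on $\theta$. The same holds for an index $j$, a member of $\mathcal A$, and a weight $\hat w_j$.

Record the updates of $h$. For each index sampled at level $\ell$, record $Y_j^\ell$ and $Y_j^{\ell-1}$ through $j$, its reference, $\hat w_j$ and the updates, or through a symbol for zero. With separators, the word has length
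$$\lesssim4^t+\log Q\sum_{\ell=1}^t4^{t-\ell}4^\ell\lesssim t4^t\log Q .$$
Together with $Z$, it determines the approximation. This proves (P), and Lemma A.6 completes the proof. ∎

### A.3 Proof of Theorem 4.2

We again verify (P), now with $\lambda_j=1+N_j+D_j$ and the new $\Lambda_j$. Put
$$\rho=1/(64aLM_G)\ge\rho_j,\qquad|Y|=\rho^{-k}\|Y\|_\rho .$$
Then
$$\|Y\|_1\le|Y|\lesssim\Lambda_j^k\|Y\|_{\rho_j},\qquad|YY'|\le\|Y\|_\rho|Y'|.\tag{13}$$

**Step 1: exact jets.** Write $[u_\theta]=\mathsf N/\mathsf D$, where
$$\mathsf N=\sum_j\pi_je^{[z_j]}u_j,\qquad\mathsf D=\sum_j\pi_je^{[z_j]},$$
and put $\zeta=\sum_j\pi_je^{z_j(x)}$. Lemma A.2(a) gives $\|[z_j]_+\|_\rho\le eM_G\rho\le1/8$. Hence
$$\|\mathsf D/\zeta-1\|_\rho\le e^{1/8}-1<1/4.\tag{14}$$
The Neumann series gives $\|\mathsf D^{-1}\|_\rho\le2/\zeta$. The bound $\|u_j\|_{\rho_j}\lesssim HM_j$ holds as before, so (13) gives $|[u_\theta]|\lesssim H\sum_jb_j(x)$.

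Thus (10) holds, and we may assume (11). This now implies both $2^{-t}T_h\le H$ and $2^{-t}T_\phi\le1$. Step 2 of Section A.2 used only $\Lambda_j\ge LM_hM_j$, $\lambda_j\ge1+N_j$ and $2^{-t}T_h\le H$. Its construction and the estimates (12) therefore remain valid.

**Step 2: the gate.** Apply Lemma A.2(b) to $\phi$ with accuracy $2^{-t}T_\phi/(XM_G)\le1$. With at most $16\cdot4^t$ updates, we obtain jets $\hat\phi$ satisfying
$$\|\hat\phi-[\phi]\|_\rho\le8\cdot2^{-t}T_\phi M_\phi/M_G,\qquad\|\hat\phi\|_\rho\le9\Phi .$$
Put $\tilde z_j=v_j^\top\hat\phi$. For $2^\ell>\lambda_j$, apply Lemma A.1 to the row $v_j^\top$ and the coefficients of $\hat\phi$, with $\alpha=2^{-\ell}\lambda_j/\Phi$. This uses at most $4\cdot4^\ell$ updates and gives jets $\hat z_j^\ell$. We have
$$\|\tilde z_j-[z_j]\|_\rho\le8\cdot2^{-t}T_\phi,\qquad\|\hat z_j^\ell-\tilde z_j\|_\rho\le9\cdot2^{-\ell}\lambda_j .$$
All three jets lie within distance $18$ of the constant $z_j(x)$. Their exponentials therefore have norm $\lesssim e^{z_j(x)}$, and
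$$\|e^{\tilde z_j}-e^{[z_j]}\|_\rho\lesssim2^{-t}T_\phi e^{z_j(x)},\qquad\|e^{\hat z_j^\ell}-e^{\tilde z_j}\|_\rho\lesssim2^{-\ell}\lambda_je^{z_j(x)}.\tag{15}$$

**Step 3: sampling weights.** Put $\psi_j=\lambda_j(b_j+UG_j)$ and $\Gamma=\Gamma(\psi;Z)$. Take $\mu$ and $p$ from Lemma A.3, and put $w_j=\pi_j/p_j$.

We have $1\le\psi_j/G_j\le Q^c$ and $e^{-2\beta}\le G_j/\pi_j\le e^{2\beta}$, where $\beta=\max_j\sup|z_j|\le Q^c$. Hence both $\|\psi_j\|_{L^2(\mu)}/\pi_j$ and $\Gamma$ lie in $[e^{-2\beta},Q^ce^{2\beta}]$. It follows that $|\log w_j|\le Q^c$, whatever $m$ and $\pi$ are. Rounding $\log w_j$ to the nearest multiple of $2^{-t}$ gives a weight $\hat w_j$ with at most $Q^c$ possible values.

**Step 4: numerator and denominator.** Define
$$O_j=w_je^{\tilde z_j},\qquad Y_j=O_j\tilde u_j,\qquad O_j^\ell=\hat w_je^{\hat z_j^\ell},\qquad Y_j^\ell=O_j^\ell\hat u_j^\ell,$$
with $O_j^\ell=Y_j^\ell=0$ when $2^\ell\le\lambda_j$. Since $w_je^{z_j(x)}=\zeta G_j(x)/p_j$, estimates (12), (13) and (15) give, for all $0\le\ell\le t$,
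$$|Y_j^\ell-Y_j|\lesssim2^{-\ell}\zeta H\,\frac{\psi_j(x)}{p_j},\qquad\|O_j^\ell-O_j\|_\rho\lesssim2^{-\ell}\,\frac\zeta U\,\frac{\psi_j(x)}{p_j}.$$
The same estimates give
$$\Big|\sum_jp_jY_j-\mathsf N\Big|\lesssim2^{-t}\zeta U(T_h+HT_\phi),\qquad\Big\|\sum_jp_jO_j-\mathsf D\Big\|_\rho\lesssim2^{-t}\zeta T_\phi .$$
Apply Lemmas A.3 and A.4 to all coefficients of the pairs $(Y_j,O_j)$ at all probes. The factor $\zeta$ varies with the probe, which Lemma A.4 allows. We obtain medians $\hat{\mathsf N}$ and $\hat{\mathsf D}$ with
$$|\hat{\mathsf N}-\mathsf N|\lesssim\zeta\varepsilon\mathcal C,\qquad\|\hat{\mathsf D}-\mathsf D\|_\rho\lesssim\frac{\zeta\varepsilon\mathcal C}{HU}.$$

The implied constants do not depend on $c_0$. Choose $c_0$ in (11) so that the second error is at most $\zeta/4$. Then (14) shows that $\hat{\mathsf D}$ is invertible, with $\|\hat{\mathsf D}^{-1}\|_\rho\le2/\zeta$. Since $|[u_\theta]|\lesssim HU$,
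$$\Big|\frac{\hat{\mathsf N}}{\hat{\mathsf D}}-[u_\theta]\Big|\le\frac2\zeta\Big(|\hat{\mathsf N}-\mathsf N|+|[u_\theta]|\,\|\hat{\mathsf D}-\mathsf D\|_\rho\Big)\lesssim\varepsilon\mathcal C .$$

**Step 5: counting.** Record the updates of $h$ and $\phi$. A nonzero pair $(Y_j^\ell,O_j^\ell)$ is determined by a member of $\mathcal A$, the weight $\hat w_j$, and at most $20\cdot4^\ell$ updates. Neither $j$ nor $m$ needs to be recorded. As in Section A.2, the word has length $O(t4^t\log Q)$ over an alphabet of size $Q^c$. This proves (P) for all $m$ at once, and Lemma A.6 completes the proof. ∎

### A.4 Proof of Proposition 5.1

Write $O_*(\cdot)$ for a bound up to a factor $(2mM_G)^c$, where $c$ does not depend on $c_1$. We take $c_1$ sufficiently large throughout. Put $\eta=D/\sqrt n\le1/\Theta$.

**The equation.** Divide $[-1,1]^d$ into $I^d$ equal cubes, where $I=\lceil2\sqrt d\,M_G\rceil$. By (6), each $G_j$ varies by a factor of at most $e^2$ on each cube. Choose $\mu$ with $\sum_j\|G_j\|_{L^2(\mu)}\ge\sqrt{m_*}/2$. On a cube $C$, define $\nu>0$ by
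$$\nu^2=\tfrac12\big(1+I^d\mu(C)\big).$$
Then $P\nu^2=1$, $\nu=O_*(1)$, and $\|\nu G_j\|_{L^2(P)}\gtrsim\|G_j\|_{L^2(\mu)}$. Put
$$h=\sin(\omega x_1),\qquad f=\omega^2\nu h,\qquad\chi_j=\frac{\nu G_j}{\|\nu G_j\|_{L^2(P)}},\qquad\chi=\sum_jG_j\chi_j,$$
where $x_1$ is the first coordinate. We have $0\le\chi_j\le e^2I^{d/2}$. Since $\omega\ge I$, the average of $h^2$ on each cube is at least $1/4$. Hence
$$P(h^2\nu\chi)\gtrsim\sum_j\|\nu G_j\|_{L^2(P)}\gtrsim\sqrt{m_*}.\tag{16}$$

**The model.** Let $\Phi_0$ be the value of $\Phi$ for $G$, and let $d'=n^7$. The parameter is $y=\Phi_0\bar y$, with $\bar y$ uniform on $[-d'^{-1/2},d'^{-1/2}]^{d'}$.

Use the shared network $h$ and the $2m$ sub-nets $E_{j\pm}(h)=\pm h$. The new gate $G'$ has features $(\phi(x),y)$, weights $\pi_j/2$, and rows $(v_j,\pm w_j/\Phi_0)$ for vectors $w_j$. The reference has $w_j=0$. Then $u_\theta=h\tau$, where
$$\tau(x,y)=\frac{\sum_jG_j(x)\sinh\langle w_j,\bar y\rangle}{\sum_jG_j(x)\cosh\langle w_j,\bar y\rangle}.$$
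For fixed $y$, this is a softmax average of $\pm1$ with logits $z_j(x)$ shifted by constants. Its first two $x$-derivatives are therefore $O_*(1)$, and
$$r_\theta/\omega^2=h(\tau-\nu)+O_*(1/n).\tag{17}$$

**The losses.** Let $(x^i,y^i)$ be the sample points. Each inner product $\langle\bar y^i,\bar y^{i'}\rangle$ has mean $\delta_{ii'}/3$ and variance at most $1/d'$. By Chebyshev's inequality, the following both hold with probability at least $1/2$:

- all these inner products are within $n^{-2}$ of their means;
- the empirical means of $h^2\nu^2$, $h^2\nu\chi$ and all $\chi_j^2$ are within $O_*(n^{-1/2})$ of their expectations.

On this event, choose $w_j=\eta\sum_i\chi_j(x^i)\bar y^i$. Then
$$\langle w_j,\bar y^i\rangle=\tfrac13\eta\chi_j(x^i)+O_*(\eta/n),\qquad\|w_j\|^2=D^2\big(\tfrac13+O_*(n^{-1/2})\big)\le D^2 .$$
Thus $\tau=\eta\chi/3+O_*(\eta^2)$ on $S$. For a fresh point, $|\tau|\le\max_j|\langle w_j,\bar y\rangle|$, and
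$$\sum_jP\langle w_j,\bar y\rangle^2\le mD^2/d'\le mn^{-6}.\tag{18}$$
Substituting into (17) gives
$$R_D/\omega^4=P(h^2\nu^2)+O_*(1/n),$$
$$R_S/\omega^4=P(h^2\nu^2)-\tfrac23\eta P(h^2\nu\chi)+O_*(\eta^2+n^{-1/2}).$$
Since $\eta^2+n^{-1/2}\le2\eta/\Theta$, (16) yields $R_D-R_S\gtrsim\omega^4\eta\sqrt{m_*}$. As $R_D\le2\omega^4$, the first inequality of the proposition follows.

**The complexity.** All $N$-quantities vanish, $H\le2$, $D_j\le2D$, and $M_{G'}\le2M_GD\le\omega$. Thus $\Lambda_j=L\omega$ and $U=L^2\omega^2$.

Where all $|\langle w_j,\bar y\rangle|\le1$, we have $G'_{j\pm}\le eG_j/2$. This holds on $S$. By (18), it holds on $S'$ except with probability $mn^{-5}$. In the exceptional case, (4) still bounds $\Gamma$ by $\sqrt{2m}$. Therefore $\Gamma_n(G')\lesssim\sqrt{m_*}$ and $\mathcal C\lesssim\omega^2D\sqrt{m_*}$.

Finally, we may take $K=d$, and (17) gives $B=O_*(\omega^2)\le\omega^2D$. This proves the second inequality. Every quantity defining $Q$ is polynomial in $\omega$ and the width of $G$. ∎

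### A.5 Proof of Proposition 5.2

Take $G_j(x)\propto\exp(-n^3(x-j/n)^2)$ for $1\le j\le m$. This is a softmax gate with $\phi(x)=x$ and $v_j=2n^2j$. It satisfies $M_G\le2n^3$ and $|G_j^{(i)}|\lesssim n^{3i}G_j$ for $i\le2$.

Let $J$ be the set of indices $2\le j\le m-1$ for which $((j-1)/n,(j+1)/n)$ contains no sample point. Each such index belongs to $J$ with probability $(1-1/n)^n\ge1/4$. Since $|J|\le m-2$, we have $|J|\ge(m-2)/8$ with probability at least $1/7$.

Take $h=\sin(\omega x)$ and $E_j(h)=\mathbf 1_{j\in J}\,h$, and put $\tau=\sum_{j\in J}G_j$. Then $r_\theta/\omega^2=h\tau+O(1/n)$.

For $j\in J$, comparison with a neighboring logit gives $G_j\le e^{-n}$ outside the interval above. Hence $\tau\le ne^{-n}$ on $S$, and $R_S\lesssim\omega^4/n^2$.

When $|x-j/n|\le1/(4n)$, we have $G_j\ge(1+ne^{-n/2})^{-1}\ge1/2$. These intervals are disjoint, and $h^2$ has average at least $1/4$ on each. Thus $P(h^2\tau^2)\gtrsim m/n$, and $R_D\gtrsim\omega^4m/n$ for large $n$.

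Use the gate and $h$ as their own references, and zero as the reference for each $E_j$. In both theorems, $b_j\lesssim\omega^2G_j$, $N_j\le1$ and $H\le2$. The gate and $h$ have not moved, so (4) gives $\mathcal C\lesssim\omega^2\sqrt m$. Finally, $K=1$, $B\lesssim\omega^2$ and $Q\le n^c$. ∎
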